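# The Convolution Particle Filter and the Choice of Coordinates: Two Bandwidth Thresholds for Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution particle filter smooths its particles with a kernel whose covariance is $h^2$ times their empirical covariance. In a bearings-only simulation, Campillo and Rossi found it little affected by a change from modified polar to Cartesian coordinates. We ask why, and whether other coordinates would do as well. We treat smooth deterministic systems observed $n$ times over a fixed period in Gaussian noise, with a smooth compactly supported prior, Gaussian kernels, and a number of particles exceeding a large power of $n/h$. In any coordinates, the filter approaches the posterior in $L^1$, uniformly over the $n$ steps, if $nh\to0$. If the sets of indistinguishable states are curved in the chosen coordinates, it fails for every $h$ between the orders $1/n$ and $1/\sqrt n$. Under a flatness condition, it converges as soon as $h\sqrt n\log n\to0$. In bearings-only tracking, Cartesian and modified polar coordinates are both flat, however the observer maneuvers. Position, speed and heading are curved if the observer starts with a straight leg at constant nonzero speed.

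## Index Terms

Bandwidth selection, bearings-only target motion analysis, coordinate systems, Monte Carlo methods, nonlinear filters, observability.

## I. INTRODUCTION

Consider a deterministic dynamical system with an unknown initial condition, observed $n$ times in noise. The goal is to compute recursively the conditional law of the current state. The convolution particle filter (CPF) of Rossi and Vila [12], applied to this problem by Campillo and Rossi [2], keeps its particles diverse by kernel smoothing. The recommended kernel covariance is $h^2$ times that of the particles.

This rule is invariant under affine changes of state coordinates, but not under nonlinear ones. Yet in the bearings-only experiment of [2], the CPF behaved similarly in Cartesian and modified polar coordinates, for which the extended Kalman filter behaves very differently [1]. Is this a property of the filter, or of these two coordinate systems?

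Earlier analyses are of two kinds, and neither answers the question:

- (i) Approximation results compare the filter with the posterior. For the CPF, the results of [2], [12] hold at a fixed step. The time-uniform bounds of [9] for regularized filters use mixing conditions that deterministic dynamics do not satisfy.
- (ii) Long-run results describe the effect of the added noise. The closest is due to Carmier, Kyrgyzov and Cournède [3]. They treat the covariance rule in a linear Gaussian model, neglecting Monte Carlo error, and show that the variance stalls at order $h^2$. Chen, Gerber, Andrieu and Douc [4] treat nonlinear models with vanishing artificial noise. They prove concentration on the maximizers of the limiting likelihood, rather than $L^1$ approximation of the posterior.

It is also known empirically that one global covariance suits a curved posterior poorly [7].

In this work we show that the insensitivity is a property of the two coordinate systems. The setting is that of Sections II and III, which includes Gaussian noise and a polynomially large number of particles. A bandwidth $h=o(1/n)$ always works. In *curved* coordinates the filter fails from order $1/n$ up to order $1/\sqrt n$. In *flat* coordinates it works for $h=o(1/(\sqrt n\log n))$, with no assumption of mixing, stationarity or identifiability. This is optimal up to the logarithm when the Fisher information becomes nonsingular before the final time.

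Section II states the problem and Section III describes the filter and the two geometric conditions. Section IV builds a model for which the filter is almost exact. Section V proves the thresholds, and Section VI applies them to bearings-only tracking.

## II. PROBLEM STATEMENT

Let $U\subset\mathbb R^p$ be bounded, open and convex. The initial condition $\theta$ has a $C^2$ prior density $\rho$ with compact support in $U$. The state at time $t\in[0,1]$, written in the coordinates used by the filter, is $\phi_t(\theta)$. Subscripts $i,j,k$ on $\phi$ and $g$ stand for the times $i/n,j/n,k/n$. The model is

$$X_k=\phi_k(\theta),\qquad Y_k=g_k(\theta)+v_k,\qquad k=1,\dots,n, \tag{1}$$

where the $v_k$ are independent $\mathcal N(0,I)$ vectors in $\mathbb R^q$, independent of $\theta$. A change of coordinates changes $\phi$ and leaves $g$ alone. We suppose that:

- $g_t$ and $\phi_t$ are $C^3$ on $U$, and are bounded with their derivatives up to order three, uniformly in $t$;
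- $|\phi_t(\vartheta)-\phi_t(\vartheta')|\ge c|\vartheta-\vartheta'|$ for some $c>0$;
- $g_t(\vartheta)$ and $Dg_t(\vartheta)$ are continuous in $t$.

Let $\pi_k$ and $\rho_k$ be the conditional densities of $X_k$ and $\theta$ given $Y_{1:k}$. We write $\|\cdot\|$ for the $L^1$ norm, or the total mass of a signed measure, and $|\cdot|$ for the Euclidean and Frobenius norms. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## III. THE FILTER AND ITS COORDINATES

### A. The convolution filter

Start from $\pi_0^N=\pi_0$, the law of $\phi_0(\theta)$. Step $k$ is as follows.

1. Draw $N$ independent points from $\pi^N_{k-1}$ and map them by $\phi_{k-1}^{-1}$ to $\theta_k^1,\dots,\theta_k^N$. If a point is outside $\phi_{k-1}(U)$, draw the corresponding $\theta_k^l$ from $\rho$ instead.
2. Set $x_k^l=\phi_k(\theta_k^l)$ and simulate $y_k^l\sim\mathcal N(g_k(\theta_k^l),I)$. Let $\Sigma_k$ and $S_k$ be the empirical covariances of the $x_k^l$ and of the $y_k^l$, normalized by $1/N$.
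3. Output

$$\pi_k^N(x)\stackrel{\rm def}{=}\frac{\sum_l\mathcal N(Y_k;y_k^l,h^2S_k)\,\mathcal N(x;x_k^l,h^2\Sigma_k)}{\sum_l\mathcal N(Y_k;y_k^l,h^2S_k)}. \tag{2}$$

This is the algorithm of [2, Table I] with Gaussian kernels and the covariance scaling of [2, Section III-C]. We have only added a rule for points that leave the domain of the model.

Let $\mathcal G_k$ be the record of observations and particles up to step $k$. Let $P$ be the joint law of model (1) and the filter, and put

$$\mathcal E_k\stackrel{\rm def}{=}\|\pi_k^N-\pi_k\|.$$

Throughout, $n\to\infty$, $d=p+q$, and

$$h=O(n^{-1/2}),\qquad Nh^{2d}\ge n^{6d+4}. \tag{3}$$

### B. Flat and curved coordinates

For $s\le t$, the map $\gamma_{s,t}=g_s\circ\phi_t^{-1}$ gives a past noiseless observation in terms of the present state. Put

$$e_{s,t}(\vartheta,\vartheta')=|g_s(\vartheta')-g_s(\vartheta)|+|g_t(\vartheta')-g_t(\vartheta)|.$$

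The coordinates are *flat* if there is a constant $L$ such that, for all $s\le t$ and all $\vartheta,\vartheta',\vartheta''\in U$ with images $x,x',x''$ under $\phi_t$,

$$\begin{aligned}|D\gamma_{s,t}(x)(x'-x)|&\le L\,e_{s,t}(\vartheta,\vartheta'),\\ |D^2\gamma_{s,t}(x)[x'-x,x''-x]|&\le L\,\{e_{s,t}(\vartheta,\vartheta')+e_{s,t}(\vartheta,\vartheta'')\}.\end{aligned} \tag{4}$$

The first inequality is a variant of the tangential cone condition for inverse problems [8].

Let $\mathcal R_t=\sigma(g_s(\theta):s\le t)$ be the noiseless record. With $X=\phi_t(\theta)$, define the Fisher information and the residual covariance

$$\mathcal I_t=\int_0^tD\gamma_{s,t}(X)^TD\gamma_{s,t}(X)\,ds,\qquad\Gamma_t={\rm Cov}(X\mid\mathcal R_t).$$

The coordinates are *curved* if there is an open time interval on which $\phi_t$ and $D\phi_t$ are continuous in $t$ and

$$P(\mathcal I_t\Gamma_t\ne0)>0. \tag{5}$$

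Let $X'$ be a conditionally independent copy of $X$ given $\mathcal R_t$. Then $X'-X$ lies a.s. in the range of $\Gamma_t$, and $\Gamma_t\preceq E[(X'-X)(X'-X)^T\mid\theta]$. So (5) is equivalent to $P(\mathcal I_t(X'-X)\ne0)>0$. In words, the chord between two indistinguishable states can point in an observable direction. This is impossible under (4).

### C. Comments

In time-invariant models the two conditions are essentially complementary. Suppose that $\gamma=g\circ\phi^{-1}$ extends to a $C^3$ map of rank $q$ on a neighborhood $O$ of the closure of $\phi(U)$. Consider the property

$$\gamma(x)=\gamma(x')\ \Longrightarrow\ D\gamma(x)(x'-x)=0. \tag{6}$$

It says that each level set is an open piece of an affine subspace.

If (6) holds on $O$, the coordinates are flat. Indeed, $D\gamma(x)(x'-x)$ vanishes on the zero set of the submersion $(x,x')\mapsto\gamma(x')-\gamma(x)$, which gives the first line of (4) by compactness. The second follows because $D^2\gamma(x)$ vanishes on $\ker D\gamma(x)\times\ker D\gamma(x)$.

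If (6) fails for two points of $\phi(\{\rho>0\})$, the coordinates are curved. It then fails for nearby pairs on common level sets, and these have positive probability by the coarea formula.

## IV. A MODEL FOR WHICH THE FILTER IS ALMOST EXACT

### A. Kernel estimation

The covariance scaling gives a bound that does not depend on the sampled law.

*Lemma 1:* Let $\nu_N$ be the empirical measure of an $N$-sample from a density $\nu$ on $\mathbb R^p\times\mathbb R^q$. Let $M$ be block diagonal, with the empirical covariances of the two components as blocks, and let $K=\mathcal N(0,h^2M)$. Under (3),

$$E\|K*\nu_N-K*\nu\|\le Cn^{-2},$$

where $C$ depends only on $d$.

*Proof:* Let $\omega$ be the supremum of $|\nu_N-\nu|$ over half-open parallelepipeds. These form a class of finite Vapnik–Chervonenkis dimension, so $E\omega\le CN^{-1/2}$ for every $\nu$ [6, Chapters 3 and 4].

Center the sample and apply $M^{-1/2}$. Then $K=\mathcal N(0,h^2I)$ and $\nu_N$ has second moment $d$. Outside $[-n,n)^d$, the masses of $\nu_N$ and $\nu$ are at most $dn^{-2}$ and $dn^{-2}+\omega$. Cut this cube into at most $(3n^3/h)^d$ cells of side at most $h/n^2$. Moving the mass of each cell to its center changes either convolution by at most $Cn^{-2}$. Hence

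$$\|K*\nu_N-K*\nu\|\le Cn^{-2}+C(n^3/h)^d\,\omega,$$

and (3) concludes. ∎

### B. The auxiliary model

Kernel smoothing can be read as artificial dynamic noise [11], [2]. We use this reading with the random matrices produced by the filter itself.

Fix $k_0\ge0$ and define a law $Q$. Up to step $k_0$ it is $P$, with $\theta_k=\theta_0=\theta$, $\zeta_k=0$ and $R_k=I$. For $k>k_0$, once the filter has drawn its particles, let

$$\begin{aligned}Y_k&=g_k(\theta_{k-1})+v_k,& v_k&\sim\mathcal N(0,R_k),\quad R_k=I+h^2S_k,\\ X_k&=\phi_k(\theta_k)=\phi_k(\theta_{k-1})+\zeta_k,&\zeta_k&=h\Sigma_k^{1/2}\xi_k,\end{aligned} \tag{7}$$

where $\xi_k\sim\mathcal N(0,I)$ is independent of the past and of $v_k$. The filter processes these observations as usual.

We add safeguards. Let $U_0$ be an open neighborhood of the support of $\rho$, with closure in $U$. We set $\zeta_k=0$ if $|\xi_k|>\log n$ or $\theta_{k-1}\notin U_0$. We set $R_k=I$ if ${\rm tr}\,S_k>2\sup|g|^2+4q$.

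Since $\Sigma_k$ is bounded, $|\zeta_k|\le Ch\log n\to0$. For large $n$ the segment from $\phi_k(\theta_{k-1})$ to $X_k$ therefore lies in $\phi_k(U)$, and

$$\theta_k-\theta_{k-1}=D\phi_k(\theta_{k-1})^{-1}\zeta_k+O(|\zeta_k|^2). \tag{8}$$

For $k>k_0$, given everything drawn before $\xi_k$, the vector $\zeta_k$ is symmetric and sub-Gaussian with variance proxy $h^2\Sigma_k$. Its covariance is $c_nh^2\Sigma_k1_{\{\theta_{k-1}\in U_0\}}$, where $c_n\uparrow1$.

*Lemma 2:* Let $T\in[k_0,n]$ be a stopping time of $(\mathcal G_k)$. Suppose that $h^2\sum_{k_0<j\le T}{\rm tr}\,\Sigma_j\le\eta^2$, where $\eta$ is deterministic and $\eta\log n\to0$. Put $\delta_T=\max_{k\le T}|\theta_k-\theta_0|$. Then, for every $r\ge1$,

$$(E_Q\delta_T^r)^{1/r}\le C_r(\eta+\eta^2\log^2n), \tag{9}$$

and

$$E_Q\|\pi_T^N-Q(X_T\in\cdot\mid\mathcal G_T)\|\le2E_P\mathcal E_{k_0}+C/n. \tag{10}$$

*Proof:* Sum (8) up to $T$. The first terms form a sub-Gaussian martingale with total variance proxy $C\eta^2$. The remainders total at most $C\eta^2\log^2n$. This proves (9), and shows that the path leaves $U_0$ by time $T$ with probability at most $Ce^{-c/\eta^2}$. Also $Q(|\xi_k|>\log n)\le Cn^{-2}$, and by Chebyshev's inequality the safeguard on $S_k$ acts with probability at most $C/N$. So some safeguard acts by time $T$ with probability $O(1/n)$.

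At this cost in total variation, remove the safeguards and treat a state leaving the domain as in step 1 of the filter. Let $\mu_k$ be the resulting law of $(\mathcal G_k,X_k)$, and $\mathsf T_k$ the Markov kernel that carries $\mu_{k-1}$ to $\mu_k$.

Let $\tilde Q$ be the law of the record when, after step $k_0$, each $Y_k$ is drawn from $N^{-1}\sum_l\mathcal N(y_k^l,h^2S_k)$. Let $\tilde\mu_k$ be obtained by drawing $\mathcal G_k$ from $\tilde Q$ and then $X_k$ from $\pi_k^N$. Then $\|\mu_{k_0}-\tilde\mu_{k_0}\|=E_P\mathcal E_{k_0}$.

The laws $\tilde\mu_{k-1}\mathsf T_k$ and $\tilde\mu_k$ agree on $\mathcal G_{k-1}$ and the new particles. Let $\nu$ be the law of $(x_k^l,y_k^l)$ given $\mathcal G_{k-1}$. Given $\mathcal G_{k-1}$ and the new particles, $(X_k,Y_k)$ has law $K*\nu$ under the first, by (7). It has law $K*\nu_N$ under the second, by (2). Markov kernels contract $\|\cdot\|$, so Lemma 1 gives

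$$\|\mu_k-\tilde\mu_k\|\le\|\mu_{k-1}-\tilde\mu_{k-1}\|+Cn^{-2}.$$

The same recursion holds for the processes frozen at $T$. Sum it and restore the safeguards. Replacing the marginal $\tilde Q$ of the record by $Q$ at most doubles the bound, which gives (10). ∎

## V. CONVERGENCE

Both theorems assume the hypotheses of Section II and condition (3).

*Theorem 1:* Suppose that one of the following holds:

- (a) $nh\to0$;
- (b) the coordinates are flat and $h\sqrt n\log n\to0$.

Then $E_P\max_{k\le n}\mathcal E_k\to0$.

*Theorem 2:*

- (a) If the coordinates are curved and $\liminf nh>0$, then $\liminf\max_{k\le n}E_P\mathcal E_k>0$.
- (b) In any coordinates, if $\mathcal I_t$ is invertible with positive probability for some $t<1$, and $\liminf nh^2>0$, then $\liminf E_P\max_{k\le n}\mathcal E_k>0$.

Condition (3) sets no upper bound on $N$. At a given bandwidth, the failures in Theorem 2 cannot be repaired by adding particles.

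### A. Proof of Theorem 1

*Step 1: reduction.* Take $k_0=0$. Lemma 2 applies to every stopping time, with $\eta=Ch\sqrt n$. Unmarked expectations in this proof are under $Q$.

Fix $\varepsilon>0$ and let $T$ be the first $k$ with $\mathcal E_k>\varepsilon$, or $n$ if there is none. It suffices to prove $E_P\mathcal E_T\to0$. Under $P$, the law of $X_T$ given $\mathcal G_T$ is $\pi_T$. By (10), it therefore suffices to prove

$$\|{\rm Law}_Q(\mathcal G_T,\theta_T)-{\rm Law}_P(\mathcal G_T,\theta)\|\to0. \tag{11}$$

Let $G_j(\vartheta)\in\mathbb R^{nq}$ have blocks $g_i(\vartheta)$ for $i\le j$, and zero blocks afterwards. Put $v=(v_1,\dots,v_n)$ and

$$u_j=G_j(\theta_j)-G_j(\theta_{j-1}),\qquad b_k=\sum_{j\le k}u_j.$$

For $i\le k$, block $i$ of $b_k$ is $g_i(\theta_k)-g_i(\theta_{i-1})$. Hence

$$\Lambda_k\stackrel{\rm def}{=}\sum_{i\le k}\log\frac{\mathcal N(Y_i;g_i(\theta_{i-1}),R_i)}{\mathcal N(Y_i;g_i(\theta_k),I)}=\tfrac12|b_k|^2-\langle v,b_k\rangle+r_k, \tag{12}$$

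where $r_k=\sum_{i\le k}\log\{\mathcal N(v_i;0,R_i)/\mathcal N(v_i;0,I)\}$. Each term of $r_k$ has conditional mean and variance $O(h^4)$, so $\max_k|r_k|\to0$ in $L^2$.

Adjoin unused variables $\xi_j$ to $P$. Fix the record and the $\xi_j$. On paths that stay in $U_0$, the map $\theta_0\mapsto\theta_T$ is a composition of injective maps $\vartheta\mapsto\phi_j^{-1}(\phi_j(\vartheta)+\zeta_j)$ with fixed shifts. Moreover, the particles are drawn by the same rule under $P$ and $Q$. After this change of variables, the log-ratio of the $Q$-density to the $P$-density on such paths is

$$\Lambda=\log\frac{\rho(\theta_0)}{\rho(\theta_T)}+\sum_{j\le T}\log\frac{|\det D\phi_j(\theta_j)|}{|\det D\phi_j(\theta_{j-1})|}+\Lambda_T.$$

Set $\Lambda=\infty$ on the other paths, whose probability tends to zero. The two laws in (11) have common mass at least $E\min(1,e^{-\Lambda})$.

The first term of $\Lambda$ tends to zero in probability by (9). By (8), the second is a martingale plus $O(\sum|\zeta_j|^2)$, so its $L^1$ norm is $O(h\sqrt n)$. It remains to prove that

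$$|b_T|\to0\quad\text{and}\quad\langle v,b_T\rangle\to0\quad\text{in probability.} \tag{13}$$

*Step 2: case (a).* By (9), $\sqrt n\,\delta_T\to0$ in every $L^r$, and $|b_T|\le C\sqrt n\,\delta_T$. Write

$$\langle v,b_T\rangle=\sum_{i\le T}v_i\cdot\{g_i(\theta_T)-g_i(\theta_0)\}-\sum_{i\le T}v_i\cdot\{g_i(\theta_{i-1})-g_i(\theta_0)\}.$$

The second sum is a stopped martingale with second moment at most $CnE\delta_T^2$. The first is bounded by

$$\delta_T\Big|\sum_{i\le T}Dg_i(\theta_0)^Tv_i\Big|+C\delta_T^2\sum_i|v_i|,$$

which tends to zero in $L^1$. This proves (13) in case (a). From now on we assume (b).

*Step 3: a bound on the noise.* Let $\bar u_j$ be the conditional mean of $u_j$ given everything drawn before $\xi_j$, including $v_j$. Let $\mathcal W$ be the set of all possible values of the vectors $G_j(\vartheta)-G_j(\vartheta')$ and $\bar u_j$, for $j\le n$.

Apart from zero, these vectors are $C\sqrt n$-Lipschitz functions of the bounded parameters $(\vartheta,\vartheta')$ or $(\theta_{j-1},\Sigma_j^{1/2})$. So $\mathcal W$ has an $n^{-3}$-net with at most $n^C$ points. For deterministic $w$ we have $Ee^{\langle v,w\rangle}\le e^{|w|^2}$, since $R_j\preceq2I$. A union bound shows that, outside an event of probability $n^{-12}$, we have $|v|\le n$ and

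$$|\langle v,w\rangle|\le C\sqrt{\log n}\,(|w|+n^{-2})\quad\text{for all }w\in\mathcal W.$$

On the exceptional event, use $|w|\le C\sqrt n$ and the Cauchy–Schwarz inequality. Thus every random element $w$ of $\mathcal W$, however it depends on $v$, satisfies

$$E\langle v,w\rangle^2\le C\log n\,(E|w|^2+n^{-4}). \tag{14}$$

*Step 4: use of flatness.* Put

$$a_j=E\sum_{i\le j}e_{i/n,j/n}(\theta_{j-1},\theta_j^1)^2,\qquad\alpha=h^2\sum_{j\le n}(1+a_j)<\infty.$$

Fix $i\le j$. Write $\gamma=\gamma_{i/n,j/n}$, $x=\phi_j(\theta_{j-1})$, $z^l=x_j^l-x$ and $e^l=e_{i/n,j/n}(\theta_{j-1},\theta_j^l)$. Then

$$\Sigma_j=\frac1N\sum_lz^l(z^l)^T-\frac1{N^2}\sum_{l,l'}z^l(z^{l'})^T.$$

By (4), with $D^2\gamma:\Sigma$ denoting the contraction of the second derivative with $\Sigma$,

$$|D\gamma(x)\Sigma_j^{1/2}|^2+|D^2\gamma(x):\Sigma_j|^2\le\frac CN\sum_l(e^l)^2.$$

Block $i$ of $u_j$ is $\gamma(x+\zeta_j)-\gamma(x)=D\gamma(x)\zeta_j+O(|\zeta_j|^2)$. Its conditional mean has norm at most $h^2|D^2\gamma(x):\Sigma_j|+Ch^3$. Summing over $i$ and using $nh^2\le1$,

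$$E|u_j|^2\le Ch^2(1+a_j),\qquad E|\bar u_j|^2\le Ch^4(1+a_j).$$

The vector $u_j$ has no block beyond $j$. So both $u_j-\bar u_j$ and $\langle v,u_j-\bar u_j\rangle$ are martingale differences. For every stopping time $T$ we get

$$E|b_T|^2\le2\sum_jE|u_j|^2+2n\sum_jE|\bar u_j|^2\le C\alpha. \tag{15}$$

The same decomposition and (14) give

$$E\langle v,b_T\rangle^2\le C(\alpha+n^{-2})\log n. \tag{16}$$

*Step 5: the particles are as accurate as any estimator.* By (10), the laws of $(\mathcal G_{j-1},\theta_j^1)$ and $(\mathcal G_{j-1},\theta_{j-1})$ are within $C/n$ of each other. Let $f$ be a vector function and $\hat f$ a function of $Y_{1:j-1}$, both bounded in norm by $F$. Then

$$E|f(\theta_{j-1})-f(\theta_j^1)|^2\le4E|f(\theta_{j-1})-\hat f|^2+CF^2/n. \tag{17}$$

We apply this with two estimators, one for each term of $e_{s,t}$.

First, let $\hat\theta_k\in U$ minimize $\sum_{i\le k}|Y_i-g_i(\vartheta)|^2$ to within $1$. The vector $w=G_k(\hat\theta_k)-G_k(\theta_k)$ satisfies $|w|^2\le2\langle v-b_k,w\rangle+1$. By (14) and (15),

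$$E|G_k(\hat\theta_k)-G_k(\theta_k)|^2\le C(\log n+\alpha). \tag{18}$$

Second, we use the mixture argument of [14]. Put the uniform prior on a $1/n$-net of $U$ with at most $Cn^p$ points. Let $\hat p_j$ be the resulting predictive density of $Y_j$ in model (1), and $\hat g_j$ its mean. It is a mixture of unit Gaussians with bounded means, hence uniformly sub-Gaussian. The variational formula for relative entropy gives

$$|g_j(\theta_{j-1})-\hat g_j|^2\le C\,{\rm KL}\big(\mathcal N(g_j(\theta_{j-1}),R_j)\,\|\,\hat p_j\big).$$

The expectations of these entropies sum to

$$E\log\prod_j\frac{\mathcal N(Y_j;g_j(\theta_{j-1}),R_j)}{\hat p_j(Y_j)}.$$

Bound the mixture $\prod_j\hat p_j(Y_j)$ from below by the term of the net point nearest to $\theta_n$. Replacing that point by $\theta_n$ changes the log-likelihood by $O(1)$ in mean. The sum is therefore at most $C\log n+E\Lambda_n$. By (12), (15) and (16),

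$$\sum_jE|g_j(\theta_{j-1})-\hat g_j|^2\le C(\log n+\alpha). \tag{19}$$

Now apply (17) with $f=G_{j-1}$ and with $f=\sqrt n\,g_j$. In both cases $F^2\le Cn$. With (18) and (19), this yields $\sum_ja_j\le Cn(\log n+\alpha)$, so

$$\alpha\le Cnh^2(\log n+\alpha).$$

Since $nh^2\to0$, we get $\alpha\le Cnh^2\log n$. Then $\alpha\log n\to0$ by (b), and (15) and (16) prove (13). ∎

### B. Proof of Theorem 2

Suppose that the error in question tends to zero along a subsequence, to which we restrict ourselves. We will find a statistic whose mean is negligible under every posterior, but not in the auxiliary model. It is a weighted form of White's information matrix statistic [13], which is known to detect random variation of a parameter [5].

*Step 1: a window.* Take $k_0=\lceil tn\rceil$, with $t$ chosen below, and put

$$V_k=nh^2\sum_{k_0<j\le k}{\rm tr}\,\Sigma_j.$$

Call $s$ *regular* if $s'\mapsto E_P[f(\theta)\mid\mathcal R_{s'}]$ is $L^2$-continuous at $s$ for every bounded $f$. The norms of these projections are monotone in $s'$, and $L^2(\rho)$ is separable. So all but countably many times are regular.

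In case (a), let $nh\ge\tau>0$. Choose a regular $t$ and $\varepsilon>0$ such that $[t,t+\varepsilon/\tau^2]$ lies in the interval of (5). Put $m=\lceil\varepsilon/(nh^2)\rceil$ and $T=k_0+m$.

In case (b), take the given $t$. Let $T$ be the first $k$ with $V_k\ge1$, or $n$ if there is none.

In both cases $V_T\le C$, because $nh^2$ and $\Sigma_j$ are bounded. Lemma 2 applies with $\eta=Cn^{-1/2}$, so $\sqrt n\,\delta_T$ is bounded in every $L^r(Q)$.

Adjoin the $\xi_j$ to $P$ as before. By the chain rule, the relative entropy of $Q$ with respect to $P$ on $(\theta_0,\mathcal G_T)$ is at most $Cn(E_Q\delta_T^2+h^4)\le C$. Hence, for events $\mathsf A$ depending on $(\theta_0,\mathcal G_T)$,

$$Q(\mathsf A)\le C/\log(1/P(\mathsf A)). \tag{20}$$

Thus tightness and convergence in probability pass from $P$ to $Q$. In particular $\mathcal E_T\to0$ under $Q$. Let $\rho_T'$ be the law of $\theta_T$ given $\mathcal G_T$ under $Q$. By (10),

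$$\|\rho_T'-\rho_T\|\to0\quad\text{in $Q$-probability.} \tag{21}$$

*Step 2: the statistic.* Put

$$\ell(\vartheta)=-\tfrac12\sum_{i\le T}|Y_i-g_i(\vartheta)|^2,\qquad H=n^{-1}\rho^2\,(|\nabla\ell|^2+\Delta\ell).$$

Since $\rho_T\propto\rho e^\ell$, two integrations by parts give, for all data,

$$\rho_T(H)=\frac{\int\rho^3\Delta e^\ell}{n\int\rho e^\ell}=\frac1n\,\rho_T\big(3\rho\Delta\rho+6|\nabla\rho|^2\big)=O(1/n). \tag{22}$$

We now expand $H(\theta_T)$ under $Q$. With all derivatives evaluated at $\theta_0$, define

$$J_j=\frac1n\sum_{i\le j}Dg_i^TDg_i,\qquad A=\frac1{\sqrt n}\sum_{i\le T}Dg_i^Tv_i,\qquad B=\sqrt n\sum_{j\le T}J_j(D\phi_j)^{-1}\zeta_j.$$

We have

$$Y_i-g_i(\theta_T)=v_i-Dg_i(\theta_0)(\theta_T-\theta_{i-1})+O(\delta_T^2).$$

Expand $Dg_i(\theta_T)$ to first order at $\theta_0$, with remainder $O(\delta_T^2)$. The martingale $n^{-1/2}\sum_{i\le T}v_i\cdot D^2g_i(\theta_0)$ is bounded in every $L^r$. Exchanging the order of summation therefore gives

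$$n^{-1/2}\nabla\ell(\theta_T)=A-\sqrt n\sum_{j\le T}J_j(\theta_j-\theta_{j-1})+o(1)=A-B+o(1)$$

in every $L^r$. For the last equality we use (8). Its remainders contribute $O(n^{-1/2}\log^2n)$. Replacing $\theta_{j-1}$ by $\theta_0$ there contributes a martingale with quadratic variation $O(\delta_T^2\log^2n)$.

Likewise $n^{-1}\Delta\ell(\theta_T)=-{\rm tr}\,J_T+o(1)$ and $\rho(\theta_T)=\rho(\theta_0)+o(1)$ in every $L^r$. Given $\theta_0$, the stopped martingales $A$ and $B$ are orthogonal and uniformly sub-Gaussian, and $E_Q[|A|^2-{\rm tr}\,J_T\mid\theta_0]=O(h^2)$. Hence $E_QH(\theta_T)^2\le C$ and

$$E_QH(\theta_T)=W_n+o(1),\qquad W_n\stackrel{\rm def}{=}nh^2E_Q\Big[\rho(\theta_0)^2\sum_{k_0<j\le T}|J_j(D\phi_j)^{-1}\Sigma_j^{1/2}|^2\Big]. \tag{23}$$

The same computation without $B$ gives $E_P\rho_T(H^2)=E_PH(\theta)^2\le C$. By (20), $\rho_T(H^2)$ is tight under $Q$. Moreover,

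$$|\rho_T'(H)-\rho_T(H)|^2\le\|\rho_T'-\rho_T\|\,\{\rho_T'(H^2)+\rho_T(H^2)\}.$$

So (21) and (22) imply $\rho_T'(H)\to0$ in $Q$-probability. This variable is bounded in $L^2(Q)$ and has mean $E_QH(\theta_T)$. By (23), $W_n\to0$. We show that this is impossible.

*Step 3: case (a).* Let $j/n\to s$, where $s$ is regular and in the interval of (5). We claim that $\Sigma_j\to\Gamma_s$ in $P$-probability.

For bounded $f$, write $f_r=E_P[f(\theta)\mid\mathcal R_r]$, and take $s_1<s<s_2$. For large $n$, $E_P[f(\theta)\mid Y_{1:j-1}]=E_P[f_{s_2}\mid Y_{1:j-1}]$. Local averages of these observations consistently estimate $g_r(\theta)$ for each $r\le s_1$. Bounded continuous functions of finitely many such values are dense in $L^2(\mathcal R_{s_1})$. Hence $E_P[f_{s_1}\mid Y_{1:j-1}]\to f_{s_1}$ in $L^2$. Letting $s_1,s_2\to s$ gives $\rho_{j-1}(f)\to f_s$.

Apply this to the entries of $\phi_s$ and $\phi_s\phi_s^T$. The particles $\theta_j^l$ are conditionally independent, with a common law within $\mathcal E_{j-1}$ of $\rho_{j-1}$, and $\phi_j\to\phi_s$ boundedly. The claim follows. By (20) it also holds under $Q$.

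Since $J_j(D\phi_j)^{-1}\to D\phi_s^T\mathcal I_s$, the expectation of term $j$ in (23) tends to

$$\psi(s)=E_P\big[\rho(\theta)^2\,|D\phi_s^T\mathcal I_s\Gamma_s^{1/2}|^2\big],$$

which is positive by (5). Pass to a subsequence on which $m/n\to\mu\ge0$. For almost every $r\in(0,1)$, the index $j=k_0+\lceil rm\rceil$ has $j/n\to t+r\mu$, a regular time. As $nh^2m\ge\varepsilon$, Fatou's lemma gives

$$\liminf W_n\ge\varepsilon\int_0^1\psi(t+r\mu)\,dr>0.$$

*Step 4: case (b).* Let $\lambda_n$ be the least eigenvalue of $J_{k_0}$. It converges to a function of $\theta_0$ that is positive with positive probability, and

$$W_n\ge c\,E_Q[\rho(\theta_0)^2\lambda_n^2V_T].$$

By (20) it suffices to show that $1/V_T$ is tight under $P$.

Differentiating Bayes' formula gives $E_P\int|\nabla\rho_j|\le C\sqrt n$. The marginal density of the first coordinate under $\rho_j$ is bounded by $\int|\nabla\rho_j|$. So the largest $\rho_j$-mass of a ball of radius $\epsilon/\sqrt n$ has mean at most $C\epsilon$.

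It follows that $P(|x_j^1-x_j^2|\le2\epsilon/\sqrt n)\le C\epsilon+o(1)$, uniformly in $j$. If ${\rm tr}\,\Sigma_j\le\epsilon^2/n$, at least half of the $N^2$ ordered pairs of particles are this close. Therefore

$$P({\rm tr}\,\Sigma_j\le\epsilon^2/n)\le C\epsilon+o(1).$$

With probability at least $1-C\epsilon-o(1)$, at least half of the indices $j\in(k_0,n]$ thus have ${\rm tr}\,\Sigma_j>\epsilon^2/n$. On that event $V_T\ge\min(1,V_n)\ge\min(1,c\epsilon^2)$, because $\liminf nh^2>0$. So $1/V_T$ is tight and $\liminf W_n>0$. ∎

## VI. BEARINGS-ONLY TARGET MOTION ANALYSIS

Identify the plane with $\mathbb C$. The target is at $a+tw$, and $\theta=(a,w)$. The observer follows a continuous, piecewise $C^1$ path $o(t)$, with one-sided velocities at corners. The relative position is

$$z_t=a+tw-o(t)=r_te^{i\beta_t}.$$

We suppose that the range $r_t$ and the speed $|w|$ are bounded away from zero on $U$, uniformly in $t$. The observation function is $g_t=\beta_t/\sigma$, where $\beta_t$ is a continuous branch of the bearing and $\sigma$ is the noise level. We compare:

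- Cartesian coordinates $(z_t,\dot z_t)$;
- modified polar coordinates $(\dot\beta_t,\dot r_t/r_t,\beta_t,1/r_t)$;
- position, speed and heading $(a+tw,|w|,\arg w)$.

Each has an explicit smooth inverse, and the hypotheses of Section II hold.

*Theorem 3:* Cartesian and modified polar coordinates are flat for every such observer path. Position, speed and heading are curved if the observer has a constant velocity $w_0\ne0$ on some interval $[0,t_0]$.

For such an observer, take $h=n^{-b}$ with $1/2<b\le1$, and any $N$ satisfying (3). By Theorems 1 and 2, the filter converges in the first two coordinate systems and does not converge in the third.

*Proof:* Fix $s\le t$. In the first two systems, $\sigma\gamma_{s,t}=\arg F$ for a complex function $F$ that is bounded and bounded away from zero on $\phi_t(U)$.

In Cartesian coordinates we take $F=z_s$, which is affine. This is the familiar pseudo-linear form of a bearing [10].

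In modified polar coordinates, put $\kappa=1/r_t$, $\beta=\beta_t$ and $\chi=\dot r_t/r_t+i\dot\beta_t=\dot z_t/z_t$. We take

$$F=\kappa z_s=e^{i\beta}\{1+(s-t)\chi\}-\kappa\{o(s)-o(t)-(s-t)\dot o(t)\}. \tag{24}$$

For fixed $\beta$, this is affine in the other three coordinates.

Let $\delta'=x'-x$ and $\delta''=x''-x$, and let $\beta,\beta',\beta''$ be the present bearings of $x,x',x''$. In both systems, uniformly in $s$ and $t$,

$$\begin{aligned}DF(x)\delta'&=F(x')-F(x)+O(|\beta'-\beta|),\\ D^2F(x)[\delta',\delta'']&=O(|\beta'-\beta|+|\beta''-\beta|).\end{aligned}$$

Put $\omega'=DF(x)\delta'/F(x)$, and define $\omega''$ likewise. Then

$$\sigma D\gamma_{s,t}(x)\delta'={\rm Im}\,\omega',\qquad\sigma D^2\gamma_{s,t}(x)[\delta',\delta'']={\rm Im}\Big(\frac{D^2F(x)[\delta',\delta'']}{F(x)}-\omega'\omega''\Big).$$

Now ${\rm Im}\{F(x')/F(x)\}=|F(x')/F(x)|\sin(\beta_s'-\beta_s)$. Hence $|{\rm Im}\,\omega'|\le Ce_{s,t}(\vartheta,\vartheta')$. Since $\omega'$ and $\omega''$ are bounded, $|{\rm Im}(\omega'\omega'')|\le C(|{\rm Im}\,\omega'|+|{\rm Im}\,\omega''|)$. This proves (4).

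For the third system, let $0<t<t_0$. On $[0,t]$ we have $z_s=z_0+s(w-w_0)$, so the bearings are unchanged when $(z_0,w-w_0)$ is multiplied by $\lambda>0$. Conversely, the bearings determine

$$\beta_0,\qquad\dot\beta_0,\qquad\ddot\beta_0=-2\dot\beta_0\,\dot r_0/r_0.$$

Almost surely $\dot\beta_0\ne0$. These three functions then have independent differentials, and they determine $(z_0,w-w_0)$ up to the factor $\lambda$. So, given $\mathcal R_t$, the state has a nonatomic law on the curve

$$\lambda\mapsto\big(o(t)+\lambda z_t,\ |w_0+\lambda(w-w_0)|,\ \arg(w_0+\lambda(w-w_0))\big),$$

and $\ker\mathcal I_t$ is the tangent line of this curve at $\lambda=1$.

The position is a nonconstant affine function of $\lambda$. The speed is strictly convex in $\lambda$, because a.s. $w$ is not parallel to $w_0$. No chord from the point $\lambda=1$ is therefore tangent there. Thus $\mathcal I_t(X'-X)\ne0$ a.s., which is (5). ∎

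Formula (24) explains the agreement of the first two systems. Among states with the same present bearing, the passage from Cartesian to modified polar coordinates is projective, so it preserves straight lines.

## VII. CONCLUSION

For smooth deterministic systems in Gaussian noise, the coordinates can change the admissible bandwidth of the CPF from order $1/n$ to order $1/\sqrt n$, up to a logarithm. The two systems compared in [2] both lie on the favorable side, whereas the common description by position, speed and heading need not.

The results are asymptotic and have three limits. The particle requirement (3) is crude, and does not cover the tuning $h=cN^{-1/(4+p)}$ with a fixed constant $c$. A factor $\log n$ separates Theorem 1(b) from Theorem 2(b). Finally, a time-varying model may be neither flat nor curved, and its threshold is then not determined here.

## REFERENCES

[1] V. J. Aidala and S. E. Hammel. Utilization of modified polar coordinates for bearings-only tracking. *IEEE Transactions on Automatic Control*, 28(3):283–294, 1983.

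[2] F. Campillo and V. Rossi. Convolution particle filter for parameter estimation in general state-space models. *IEEE Transactions on Aerospace and Electronic Systems*, 45(3):1063–1072, 2009.

[3] P. Carmier, O. Kyrgyzov, and P.-H. Cournède. A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219, 2017.

[4] Y. Chen, M. Gerber, C. Andrieu, and R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928, 2024.

[5] A. Chesher. Testing for neglected heterogeneity. *Econometrica*, 52(4):865–872, 1984.

[6] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer-Verlag, 2001.

[7] S. Filippi, C. P. Barnes, J. Cornebise, and M. P. H. Stumpf. On optimality of kernels for approximate Bayesian computation using sequential Monte Carlo. *Statistical Applications in Genetics and Molecular Biology*, 12(1):87–107, 2013.

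[8] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72:21–37, 1995.

[9] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability*, 14(1):144–187, 2004.

[10] A. G. Lindgren and K. F. Gong. Position and velocity estimation via bearing observations. *IEEE Transactions on Aerospace and Electronic Systems*, 14(4):564–577, 1978.

[11] J. Liu and M. West. Combined parameter and state estimation in simulation-based filtering. In *Sequential Monte Carlo Methods in Practice*, pages 197–223. Springer-Verlag, 2001.

[12] V. Rossi and J.-P. Vila. Nonlinear filtering in discrete time: A particle convolution approach. *Annales de l'I.S.U.P.*, 50(3):71–102, 2006.

[13] H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 50(1):1–25, 1982.

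[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
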